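\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\tr}{\operatorname{tr}}

\title{Storage bounds for linear decentralized algorithms\\ that solve a linear equation over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solvable real equation $Ax=b$ in $n$ unknowns can be solved by a network of agents, each knowing one row and updating $n$ numbers by a linear rule. Anderson, Mou, Morse and Helmke asked whether such an approach could work, and be of benefit, over a finite field $\F_q$. We study deterministic time-invariant updates that are affine over $\F_q$ and converge from every initial state, with coefficients depending arbitrarily on an agent's own equation. With enlarged states, such algorithms exist on every connected graph, and their storage is polynomial for fixed characteristic. However, on a path of at least $n$ agents, any such algorithm for all solvable equations stores at least $(1/64-o(1))n^2\log_2q$ field elements at some agent. The same bound holds for tall, uniquely solvable equations if the path is very long and the algorithm has a unique fixed point. For uniquely solvable equations with $n\ge2$ we prove two further results. For fixed $n$ and $q$, the least storage has the order of the least maximum degree of a spanning tree. For identical agents on directed rings of arbitrary length, the least storage is $q^{\Theta(n)}$.
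\end{abstract}

\section{Introduction}

Consensus algorithms solve a real linear equation $Ax=b$ with little memory. Each agent in a network knows one row of the equation, keeps an estimate of the solution, and moves that estimate toward those of its neighbors while satisfying its own row. Mou, Liu and Morse \cite{MLM} did this in discrete time, and Anderson, Mou, Morse and Helmke \cite{AMMH} did it with a gradient flow; see also \cite{SAH}. With $n$ unknowns, an agent stores $n$ numbers, whatever the connected graph and however many equations there are. All agents use the same rule, and every solvable equation is solved \cite{MLM}.

This paper studies how much of this survives over a finite field. The question comes from the closing section of \cite{AMMH}, which points to the tall equations of coding theory and asks whether consensus could work for them and be of benefit. We allow any update of the form
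\begin{equation}\label{eq:alg}
z_i(t+1)=F_{ii}z_i(t)+\sum_{j\in\mathcal N_i}F_{ij}z_j(t)+g_i,\qquad x_i(t)=C_iz_i(t)+c_i,
\end{equation}
where $\mathcal N_i$ is the neighbor set of agent $i$, the state $z_i$ has any finite dimension, $x_i$ is the estimate, and the coefficients are arbitrary functions of the agent's equation. Such algorithms can be made to work, but they lose the saving in memory. If one solves every solvable equation from every initial state on a path of at least $n$ agents, some agent stores $\Omega(n^2\log q)$ field elements. For comparison, $n^2/4+O(n)$ elements hold the entire system in reduced form. We also show that, even for uniquely solvable equations, storage cannot be independent of the graph, and that a common rule for all directed rings requires exponential storage.

Linear consensus over finite fields was characterized by Pasqualetti, Borra and Bullo \cite{PBB} and developed in \cite{XH,HLA}. That work concerns agreement, with coefficients that do not depend on private equations. Quantized solvers \cite{LYSA} use a finite message alphabet but solve real equations. The closest lower bounds are on communication: order $n^2\log p$ bits for testing singularity over $\F_p$ \cite{CS}, and related bounds for solving integer systems \cite{VWW}. These count all bits sent, and a small state can be sent many times. Raz's quadratic memory bound \cite{Raz} concerns a stream of random equations that cannot be reread. We know of no earlier storage lower bound for solving equations by (\ref{eq:alg}) over a finite field.

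Our main tool is the rank of the matrix of outputs, as in lower bounds for algebraic branching programs \cite{Nisan} and modular communication \cite{DKMW}. Two difficulties must be overcome. The algorithm has feedback, so its signals cross a cut many times. Also, the matrix of solutions of uniquely solvable equations has rank at most $q^n$, which is too small for a quadratic bound. We deal with the first by eliminating states and applying a field automorphism. For the second we use either a pair of dual equations, or a long path and a different matrix.

Section 2 describes the model and gives the main statements, and Section 3 proves them. Section 4 treats the effect of the graph and of identical agents. Section 5 lists what remains open.

\section{Setting up the update equations}

Let $\F=\F_q$ have characteristic $p$. There are $m$ agents on a connected undirected graph $\mathcal G$. Agent $i$ knows one equation
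\[
a_i^\top x=b_i,\qquad 0\ne a_i\in\F^n,\quad b_i\in\F,
\]
and together these form $Ax=b$. We write $\xi_1,\dots,\xi_n$ for the coordinates of $x$, and $e_j$ for unit vectors. A \emph{flat} is a nonempty affine subspace.

A \emph{linear algorithm} is a system (\ref{eq:alg}) with $z_i\in\F^{d_i}$ in which $F_{ij},g_i,C_i,c_i$ are functions of $(a_i,b_i)$. The dimensions and the functions may depend on $i$, $\mathcal G$, $n$ and $q$. The \emph{storage} is $d=\max_id_i$, and the \emph{total storage} is $N=\sum_id_i$. The algorithm \emph{solves} an equation if, from every initial state, the state eventually becomes constant with all $x_i$ equal to a common solution.

This includes algorithms that start and keep each $z_i$ in a flat determined by $(a_i,b_i)$, as in \cite{MLM,AMMH}. If each update is followed by an affine projection onto that flat, then any initial state becomes admissible after one step.

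Stack the states to get $z(t+1)=Fz(t)+g$. If the equation is solved, then $F^{t+1}=F^t$ for large $t$. So $F$ is the direct sum of an identity and a nilpotent map, as in \cite{PBB}, and
\begin{equation}\label{eq:char}
\det(I-wF)=(1-w)^\mu,\qquad \tr F=\mu \ \text{ in }\F,\qquad \mu=\dim\ker(I-F).
\end{equation}
This already rules out a literal counterpart of the real algorithm.

\begin{prop}\label{prop:trace}
Let $m\ge n\ge3$. No linear algorithm with $z_i=x_i\in\F^n$ solves every solvable equation.
\end{prop}

To see this, suppose one does, and let $x$ satisfy the equation of agent $i$. Give the others equations that make $x$ the only solution. Then $(x,\dots,x)$ is a fixed point, so the update of agent $i$ returns $x$ at this state, whatever the others hold. Hence, for every solvable equation, the fixed points are exactly the states $(x,\dots,x)$ with $Ax=b$. By (\ref{eq:char}), $\sum_i\tr F_{ii}=\dim\ker A$ in $\F$. Take $b=0$, $a_1\in\{e_1,e_2\}$, $a_2\in\{e_1,e_1+e_2\}$ and all other rows $e_3$. The alternating sum over these four cases is $0$ on the left and $1$ on the right, a contradiction.

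We therefore allow general states. The main result says how large they must be.

\begin{thm}\label{thm:cut}
Let $2\le k<n/2$. Suppose the agents outside a set $\mathcal S$ form two groups of at least $k$ agents each, with no edge between the groups. Put $s=\sum_{i\in\mathcal S}d_i$.
\begin{enumerate}
\item[(i)] If a linear algorithm solves every solvable equation, then
\[
4s+2\ge\lfloor k^2/4\rfloor\log_2q.
\]
In particular, on a path with $m\ge n$, we have $d\ge(1/64-o(1))n^2\log_2q$ as $n\to\infty$.
\item[(ii)] If $m=n$ and a linear algorithm solves every equation with nonsingular $A$, then $4s+2\ge k\log_2\lfloor q/2\rfloor$.
\end{enumerate}
\end{thm}

The equations used for (i) also bound the running time of a wider class of algorithms.

\begin{cor}\label{cor:time}
Let $2\le k<n/2$ and $m\ge2k$, with $\mathcal G$ arbitrary. Allow the coefficients in (\ref{eq:alg}) to depend on $t$, and let $z_i(0)$ be a prescribed function of $(a_i,b_i)$. If $x_1(T)$ is a solution for every solvable equation, then
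\[
(T+1)\log_2(N+1)\ge\lfloor k^2/4\rfloor\log_2q.
\]
\end{cor}

So for $m\ge n$ and total storage polynomial in $n$, the time is $\Omega(n^2/\log n)$ even on a complete graph.

The equations behind Theorem \ref{thm:cut}(i) have many solutions, whereas a tall equation in decoding usually has one. The quadratic bound persists in that case on long paths.

\begin{thm}\label{thm:tall}
Let $n\ge4$ and $k=\lfloor n/4\rfloor$. There is $m_0=m_0(n,q)$ with the following property. Suppose a linear algorithm on a path of $m\ge m_0$ agents has, for every uniquely solvable equation, exactly one fixed point, and that the $x_i$ equal the solution there. Then
\[
8d+4\ge k(n-2k)\log_2q,
\]
so again $d\ge(1/64-o(1))n^2\log_2q$.
\end{thm}

Theorem \ref{thm:tall} does not assume convergence. It applies to the fixed point equations, by whatever method they are then solved. In the other direction, known parallel algorithms for linear algebra can be put in the form (\ref{eq:alg}).

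\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, for $m,n\ge2$ and every connected graph, some linear algorithm with $N\le(mn)^C\,p\log_pq$ solves every solvable equation and always has a unique fixed point.
\end{thm}

Thus the factor $\log q$ in Theorem \ref{thm:cut} has the right order when $m,n,p$ are fixed.

These bounds should be compared with a simple nonlinear method. On a rooted spanning tree, each agent intersects its hyperplane with the flats stored by its children, and the root sends down a point of the result. In echelon form a flat takes $n^2/4+O(n)$ field elements. In the settings of Theorems \ref{thm:cut}(i) and \ref{thm:tall}, a linear algorithm on a path therefore saves at most a constant factor in storage. For $q>2^{16}$ and large $n$ it needs more.

\section{Proof of Main Results}

Theorem \ref{thm:cut} is proved by tabulating one output against the equations held by the two groups. We show that the table has rank at most $2^{4s+2}$, and then choose equations for which its rank is large. We allow several groups at first, because Section 4 needs this.

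Fix the equations of a nonempty set $\mathcal S$ of agents with total storage $s$. Divide the other agents into groups with no edges between different groups. Let $\omega_j$ be the list of equations in group $j$, and $\omega=(\omega_1,\omega_2,\dots)$. Start from $z(0)=0$, and let $y(t)=\gamma^\top z(t)+c$ be one coordinate of the estimate of an agent in $\mathcal S$. Over the field $\K=\F(w)$, put
\[
\eta(\omega)=(1-w)\sum_{t\ge0}y(t)w^t=c+w\gamma^\top(I-wF)^{-1}g.
\]
If the equation is solved, $\eta(\omega)$ is a polynomial in $w$, and its value at $w=1$ is the limit of $y(t)$.

\begin{lem}\label{lem:elim}
There are nonzero $\kappa_j(\omega_j)\in\K$ and square matrices $M(\omega)$, $M'(\omega)$, $M''(\omega)$ over $\K$, of orders $s+1$, $s$, $s$, with these properties. They are defined for all $\omega$, and each matrix is a sum of matrices depending on at most one $\omega_j$. Put
\[
\kappa=\prod_j\kappa_j,\qquad \Phi=\det M'\det M'',\qquad \Psi=\det M\det M''.
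\]
Then $\kappa\Phi=1$ and $\kappa\Psi=\eta$ at every $\omega$ that the algorithm solves.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:elim}:} We have
\[
\det\begin{bmatrix}I-wF&wg\\-\gamma^\top&c\end{bmatrix}=\eta\det(I-wF).
\]
The diagonal block of $I-wF$ belonging to group $j$ has a determinant $\chi_j(\omega_j)$ with constant term $1$, so it is invertible over $\K$. Let $M$ be the Schur complement obtained by eliminating all these blocks, and let $M'$ be its leading $s\times s$ block. No edge joins different groups, and the equations in $\mathcal S$ are fixed. So each group contributes to $M$ a summand depending only on its own equations. With $\chi=\prod_j\chi_j$,
\[
\det(I-wF)=\chi\det M',\qquad \eta\det(I-wF)=\chi\det M.
\]
Let $\theta$ be the automorphism of $\K$ that fixes $\F$ and sends $1-w$ to $(1-w)^{-1}$. Apply it entrywise to get $M''=\theta(M')$. For a solved equation, (\ref{eq:char}) gives
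\[
\det(I-wF)^{-1}=\theta(\det(I-wF))=\theta(\chi)\det M''.
\]
Take $\kappa_j=\chi_j\theta(\chi_j)$. \qed

\medskip
Now let there be two groups. For matrices of order $r$, the determinant of $X_1+X_2$ is a signed sum of $\binom{2r}{r}\le4^r$ products of a minor of $X_1$ and a minor of $X_2$. Hence $\kappa\Psi$ is a sum of at most $4^{2s+1}$ products of a function of $\omega_1$ and a function of $\omega_2$. Let $\omega_1$ and $\omega_2$ range over two families for which every pair is solved. Then all minors of $[\eta(\omega_1,\omega_2)]$ of order above $4^{2s+1}$ are zero polynomials. Setting $w=1$ gives
\begin{equation}\label{eq:rank}
\operatorname{rank}_\F\Big[\lim_{t\to\infty}y(t)\Big]_{\omega_1,\omega_2}\le2^{4s+2}.
\end{equation}

The next lemma supplies a table of large rank. Its factorization is the usual one for intersection matrices of lattices \cite{LS}; what matters here is that it stays nonsingular modulo $p$.

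\begin{lem}\label{lem:flats}
Index a matrix by pairs of flats $U,V\subseteq\F^{k-1}$, with entry $1$ if $U\cap V\ne\emptyset$ and $0$ otherwise. It is nonsingular over $\F$, and its order is at least $q^{\lfloor k^2/4\rfloor}$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:flats}:} Inside a flat of dimension $r$, the flats of dimension $j$ fall into parallel classes of size $q^{r-j}$. So the number of flats contained in any flat is $1$ modulo $p$. The matrix therefore equals $Z^\top Z$, where $Z_{W,U}=1$ if $W\subseteq U$ and $Z_{W,U}=0$ otherwise. Ordered by dimension, $Z$ is triangular with unit diagonal. Finally, there are $q^{j(k-j)}$ graphs of affine maps $\F^{j-1}\to\F^{k-j}$; take $j=\lfloor k/2\rfloor$. \qed

\medskip
An algorithm need not do anything useful on an inconsistent equation, so we cannot simply give $U$ to one group and $V$ to the other. We add the dual equation from the Fredholm alternative. Let $\hat U\subseteq\F^k$ be the linear span of $U\times\{1\}$, and define $\hat V$ likewise. Call the first $2k$ unknowns $u,v\in\F^k$, and assign
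\begin{equation}\label{eq:dual}
\begin{array}{lll}
\text{group 1:}&u\in\hat U,&v\in\hat U^\perp,\\
\text{group 2:}&u\in\hat V,&v-(1-u_k)e_k\in\hat V^\perp.
\end{array}
\end{equation}
Each line amounts to $k$ scalar equations with nonzero rows. All remaining agents get $\xi_n=0$.

If $U\cap V\ne\emptyset$, choose $u^0\in\hat U\cap\hat V$ with $u^0_k=1$. Then $(u,v)=(u^0,0)$ satisfies (\ref{eq:dual}), and every solution obeys
\[
0=(u^0)^\top\big(v-(1-u_k)e_k\big)=u_k-1.
\]
If $U\cap V=\emptyset$, the last coordinate vanishes on $\hat U\cap\hat V$, so every solution has $u_k=0$. Moreover $e_k\in(\hat U\cap\hat V)^\perp=\hat U^\perp+\hat V^\perp$. Writing $e_k=v+v'$ accordingly gives the solution $(0,v)$.

Thus (\ref{eq:dual}) is always solvable, and $u_k$ is the $(U,V)$ entry of the matrix in Lemma \ref{lem:flats}, whichever solution is found. With (\ref{eq:rank}) this proves the inequality in (i). On a path, take for $\mathcal S$ a middle agent and $k=\lfloor(n-1)/2\rfloor$.

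For (ii), give group 1 the equations $v_j=\alpha_ju_j$ and group 2 the equations $v_j=\beta_ju_j+u_{j-1}$, for $1\le j\le k$, where $u_0$ means $1$. The other $n-2k$ agents set the other unknowns to zero. Let the $\alpha_j$ range over one set of $\lfloor q/2\rfloor$ elements and the $\beta_j$ over a disjoint set of that size. Then $A$ is nonsingular and $u_k=\prod_j(\alpha_j-\beta_j)^{-1}$. This table is a Kronecker power of a nonsingular Cauchy matrix, so it has rank $\lfloor q/2\rfloor^k$. Theorem \ref{thm:cut} is proved.

\medskip
For Corollary \ref{cor:time}, assign (\ref{eq:dual}) to any two disjoint sets of $k$ agents. Append a constant coordinate $1$ to the state, making the updates homogeneous. Expanding the matrix product writes the estimate of $u_k$ at time $T$ as a sum of $(N+1)^{T+1}$ products. Each factor depends on at most one agent's equation. The table of estimates therefore has rank at most $(N+1)^{T+1}$, and Lemma \ref{lem:flats} finishes the proof.

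\bigskip
We turn to Theorem \ref{thm:tall}. If two flats meet in one point, that point is $\sum_{x\in\F^n}x\,1_U(x)1_V(x)$. The table of outputs then has rank at most $q^n$, so we need another matrix. Ours records whether the effect of one stretch of agents can be made to cancel, by repetition, between copies of another. Arguments by repetition of this kind go back to lower bounds for two-way automata \cite{Sipser}.

Suppose the asserted inequality fails. Then $d$ is bounded in terms of $n$ and $q$. Number the agents along the path, and pad all states to dimension $d$ with coordinates that are reset to zero. Introduce a scalar $\tau$ and write the fixed point equations as
\begin{equation}\label{eq:fix}
z_i=F_{i,i-1}z_{i-1}+F_{ii}z_i+F_{i,i+1}z_{i+1}+\tau g_i.
\end{equation}
Put $D=2d+1$ and $Y=\F^D$. Let $\omega$ assign equations with $b_i=0$ to an interval $\mathcal I=\{\alpha,\dots,\beta\}$, where $n<\alpha\le\beta<m$. Let $E(\omega)$ be the span of their rows. Let $R(\omega)\subseteq Y\times Y$ be the linear relation consisting of the boundary values
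\[
\big((z_{\alpha-1},z_\alpha,\tau),\,(z_\beta,z_{\beta+1},\tau)\big)
\]
of solutions of (\ref{eq:fix}) for $i\in\mathcal I$. Joining adjacent intervals adds the spans and composes the relations. We write composition from left to right. Three properties will be used.
\begin{enumerate}
\item[(a)] $\dim R(\omega)=D$.
\item[(b)] If $\omega'$ is assigned to an interval immediately following that of $\omega$, then $(0,y)\in R(\omega)$ and $(y,0)\in R(\omega')$ imply $y=0$.
\item[(c)] If $\omega,\omega'$ are assigned to the same interval and $R(\omega)=R(\omega')$, then one of $E(\omega),E(\omega')$ contains the other.
\end{enumerate}

The first $n$ agents can complete $\omega$ to a uniquely solvable equation, for which $I-F$ is nonsingular. So (\ref{eq:fix}) on $\mathcal I$ consists of $|\mathcal I|d$ independent equations in $(|\mathcal I|+2)d+1$ unknowns. A solution with zero boundary values extends by zeros to a vector in $\ker(I-F)$, and hence is zero. This proves (a). Applied to the union of two intervals, it proves (b).

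If (c) fails, choose $x\in E(\omega)^\perp\setminus E(\omega')^\perp$ and $x'\in E(\omega')^\perp\setminus E(\omega)^\perp$. Give the agents outside the interval equations defining the line through $x$ and $x'$. The two resulting systems have the unique solutions $x$ and $x'$. Since the relations agree, the fixed point of the first can be changed inside the interval into a fixed point of the second. The estimate of agent 1 is unchanged, which is impossible.

Different agents may use different rules, and we remove this difficulty with Ramsey's theorem. Let $\mathcal X(\mathcal I)$ be the set of all pairs $(R(\omega),E(\omega))$ attainable on $\mathcal I$. Mark every $n$th edge among agents $n+1,\dots,m-1$, and color each pair of marks by the set $\mathcal X(\mathcal I)$ of the interval between them. The number of colors is bounded in terms of $n$ and $q$. For $m\ge m_0(n,q)$ there is a monochromatic triangle. It gives adjacent intervals, each of length at least $n$, with
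\[
\mathcal X(\mathcal I)=\mathcal X(\mathcal I')=\mathcal X(\mathcal I\cup\mathcal I')=:\mathcal X.
\]
So $\mathcal X$ is a finite semigroup under $(R,E)(R',E')=(RR',E+E')$.

Let $\mathcal F$ be the family of the $q^{k(n-k)}$ row spaces of $k\times n$ matrices $[I_k\ X]$. Each $E\in\mathcal F$ occurs in $\mathcal X$. Every element of a finite semigroup has an idempotent power, so we can choose $(R_E,E)\in\mathcal X$ with $R_ER_E=R_E$. As $R_E$ is attainable on both $\mathcal I$ and $\mathcal I'$, properties (a) and (b) show that the following lemma applies to it.

\begin{lem}\label{lem:test}
Let $R\subseteq Y\times Y$ be a subspace of dimension $D$ with $RR=R$. Suppose that $(0,y),(y,0)\in R$ imply $y=0$. There are linear maps $L,L':Y\times Y\to Y$, both bijective on $R$, such that every subspace $Q$ on which both are bijective satisfies $(RQR)^j=R$ for some $j\ge1$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem:test}:} Put
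\[
Y_-=\{y:(y,0)\in R\},\quad Y_0=\{y:(y,y)\in R\},\quad Y_+=\{y:(0,y)\in R\}.
\]
Any $(y,y')\in R$ is joined by arbitrarily long chains of $R$-related vectors. Since $Y$ is finite, some intermediate vector $y_0$ repeats. By transitivity, $(y,y_0)$, $(y_0,y_0)$ and $(y_0,y')$ lie in $R$. It follows that
\[
R=\{(y_0+y_-,\,y_0+y_+):\ y_-\in Y_-,\ y_0\in Y_0,\ y_+\in Y_+\}.
\]
If $y_-+y_0+y_+=0$, this shows $(y_+,y_-)\in R$. Composing with $(0,y_+)$ gives $y_-\in Y_+\cap Y_-=0$. Then $(y_+,0)\in R$, so $y_+=0$ too. The sum of the three spaces is therefore direct, and $\dim R=D$ gives $Y=Y_-\oplus Y_0\oplus Y_+$. Using subscripts for components, define
\[
L(u,v)=u_-+u_0+v_+,\qquad L'(u,v)=u_-+v_0+v_+.
\]
Both are bijective on $R$. If they are bijective on $Q$, then $u_0$ and $v_0$ each map $\{(u,v)\in Q:u_-=0,\ v_+=0\}$ bijectively onto $Y_0$. On that space $v_0=\pi u_0$ for an automorphism $\pi$ of $Y_0$. Hence
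\[
(RQR)^j=\{(y_0+y_-,\,\pi^jy_0+y_+)\},
\]
and $\pi$ has finite order. \qed

\medskip
Let $L_E,L'_E$ be these maps for $R_E$, and let the columns of the $2D\times D$ matrix $B_E$ be a basis of $R_E$. Define
\[
\Gamma(E,E')=\det(L_EB_{E'})\det(L'_EB_{E'}),\qquad E,E'\in\mathcal F.
\]
The diagonal entries of $\Gamma$ are nonzero. By the Cauchy--Binet formula, its rank is at most $\binom{2D}{D}^2\le2^{4D}$.

If $\Gamma(E,E')\ne0$, Lemma \ref{lem:test} shows that $(R_E,E+E')\in\mathcal X$. By (c), for fixed $E$ these spaces $E+E'$ form a chain. They all lie in its largest member, which has dimension at most $2k$. The vectors in that member whose first $k$ coordinates vanish form a space of dimension at most $k$. If $E,E'$ come from $X,X'$, that space contains the $k$ rows of $[0\ \ X'-X]$. So each row of $\Gamma$ has at most $q^{k^2}$ nonzero entries.

No column of $\Gamma$ is zero, so rows forming a basis of its row space must together cover all $q^{k(n-k)}$ columns. Therefore $2^{4D}\ge q^{k(n-2k)}$. Since $4D=8d+4$, this is the inequality assumed to fail. Theorem \ref{thm:tall} follows.

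\bigskip
It remains to prove Theorem \ref{thm:upper}. The algebra is Mulmuley's rank method \cite{Mul}, in a form close to \cite{DGL}; for its connection with counting paths modulo $p$, see \cite{BDHM}. A \emph{program} is a directed acyclic multigraph with a source and a sink, each edge labeled by a function of one agent's equation. Its value is the sum, over source--sink paths, of the products of the labels. Its size is its number of edges.

A program can be run in the form (\ref{eq:alg}). Agent 1 keeps one state coordinate per vertex and sets the source to $1$. For each edge, at most $2m$ further coordinates relay the value at its tail to the agent that knows the label, multiply by the label, and relay the product back. Every other vertex adds its incoming values, and the value at the sink is copied down a spanning tree. The dependencies are acyclic, so the same fixed point is reached from every initial state. It suffices to find small programs for the coordinates of a solution.

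Programs add in parallel and multiply in series. Raising all labels to the power $p^j$ raises the value to that power. By expanding exponents in base $p$, a program for $f$ gives programs for $f^{q-1}$ and $f^{q-2}$ that are larger by a factor at most $p\log_pq$.

With an indeterminate $\lambda$, put
\[
A^\circ=\operatorname{diag}(\lambda,\dots,\lambda^n)\,A^\top\operatorname{diag}(\lambda,\dots,\lambda^m),\qquad B=AA^\circ.
\]
Let $\delta_k$ be the sum of the principal minors of $B$ of order $k$. The Cauchy--Binet formula gives
\[
\delta_k=\sum_{|J|=|J'|=k}\lambda^{\sum J+\sum J'}(\det A_{J,J'})^2.
\]
This is zero for $k>r=\operatorname{rank}A$. For $k=r$, the nonzero terms correspond to a row basis $J$ and a column basis $J'$. In each case the greedy basis is the unique one with least index sum, so $\delta_r\ne0$. The matrix $B$ maps into the $r$-dimensional range of $A$. For solvable equations, the Cayley--Hamilton theorem on that range gives
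\[
A\phi_r=\delta_rb,\qquad\text{where}\quad \phi_k=\sum_{j=1}^k(-1)^{j-1}\delta_{k-j}A^\circ B^{j-1}b,\quad\delta_0=1.
\]
For $\alpha=(k,l)$ with $1\le k\le\min(m,n)$ and $0\le l\le k(m+n)$, let $\delta_\alpha,\phi_\alpha$ be the coefficients of $\lambda^l$ in $\delta_k,\phi_k$. List these pairs in order of decreasing $k$. The first with $\delta_\alpha\ne0$ has $k=r$, and $\phi_\alpha/\delta_\alpha$ is a solution. This solution equals
\[
\sum_\alpha\phi_\alpha\,\delta_\alpha^{q-2}\,\delta_\alpha^{q-1}\prod_{\alpha'\text{ before }\alpha}(1-\delta_{\alpha'}^{q-1}).
\]
Over any commutative ring, the coefficients of a characteristic polynomial have programs of polynomial size whose labels are matrix entries or $\pm1$ \cite{Berk,MV}. Substituting for $B$ gives programs of polynomial size for $\delta_k$ and the entries of $\phi_k$, with powers of $\lambda$ as additional labels. To extract the coefficient of $\lambda^l$, make one copy of each vertex for each accumulated exponent from $0$ to $l$. The last display then has programs of size at most $p\log_pq$ times a fixed polynomial in $m,n$. This proves Theorem \ref{thm:upper}.

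\section{Dependence on the network}

In this section $m\ge n\ge2$, and an algorithm need only solve the uniquely solvable equations. Let $d^*(\mathcal G)$ be the least storage of such a linear algorithm on $\mathcal G$. Let $\Delta$ be the least maximum degree of a spanning tree of $\mathcal G$. We compare these two numbers.

Take a nonempty set $\mathcal S$ of agents with total storage $s$, and suppose $\mathcal G-\mathcal S$ has at least $6s+n+3$ components. Choose one agent in each. Give $n-1$ of them the equations $\xi_1=0,\dots,\xi_{n-1}=0$, and call the other components \emph{free}. For a set $B$ of free components and $\beta\in\{0,1\}$, let $\omega^{B,\beta}$ give the chosen agents in $B$ the equation $\xi_n=\beta$, and all remaining agents $\xi_1=0$. This system is uniquely solvable if $B\ne\emptyset$. For $B=\emptyset$ it does not depend on $\beta$, and we call it $\omega^*$.

Apply Lemma \ref{lem:elim} to the estimate of $\xi_n$, with the components as groups. Expanding determinants writes $\Phi$ and $\Psi$ as sums of terms depending on at most $2s$ and $2s+1$ components respectively. An alternating sum over the choices in more components than that must vanish.

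Call a free component $j$ \emph{$\beta$-active} if putting it in $B$ changes $\kappa_j$, say from $\kappa_j^*$ to $\kappa_j^\beta$. If $j_0$ and a set $J$ of $2s+1$ other components were all $\beta$-active, then $\Phi=1/\kappa$ would give
\[
0=\sum_{B\subseteq J}(-1)^{|B|}\Phi(\omega^{B\cup\{j_0\},\beta})
=\rho\prod_{j\in J}\Big(\frac1{\kappa_j^*}-\frac1{\kappa_j^\beta}\Big)
\]
for some nonzero $\rho\in\K$, which is false. So at most $2s+1$ components are active for each $\beta$. There are at least $6s+4$ free components, so we can choose a set $J$ of $2s+2$ that are active for neither. Changing these leaves $\kappa$ constant, and the vanishing alternating sum for $\Psi$ gives
\[
\kappa(\omega^*)\Psi(\omega^*)=-\sum_{\emptyset\ne B\subseteq J}(-1)^{|B|}\eta(\omega^{B,\beta}).
\]
The right side is a polynomial with value $\beta$ at $w=1$, while the left side does not depend on $\beta$. This contradiction shows that $\mathcal G-\mathcal S$ has at most
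\[
6s+n+2\le(6d+n)|\mathcal S|+2
\]
components. Win's theorem \cite{Win} states that a connected graph has a spanning tree of maximum degree at most $h$, where $h\ge3$, if deleting any vertex set $\mathcal S$ leaves at most $(h-2)|\mathcal S|+2$ components. Hence $\Delta\le6d+n+2$.

Conversely, walk around a spanning tree of maximum degree $\Delta$, using each edge twice and visiting each agent at most $\Delta+1$ times. For each visit keep a vector indexed by $\F^n$. It copies the vector of the preceding visit, or the all-ones vector at the first visit, and zeroes the entries at points that violate the current agent's equation. The last vector becomes the indicator of the solution. The solution is a linear function of this vector, and is copied down the tree using $n$ more coordinates per agent. We have proved the following.

\begin{thm}\label{thm:graph}
For every connected graph with $m\ge n\ge2$, the least storage of a linear algorithm that solves all uniquely solvable equations satisfies
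\[
(\Delta-n-2)/6\le d^*(\mathcal G)\le(\Delta+1)q^n+n.
\]
\end{thm}

\begin{remark}
Since $d^*\ge1$, we have $d^*=\Theta(\Delta)$ for fixed $n$ and $q$. On a star, storage must grow linearly with the number of agents, even with two unknowns.
\end{remark}

Next consider identical agents. As \cite{AMMH} notes, it is attractive for each agent to receive from only one other. On a directed ring the update is
\begin{equation}\label{eq:ring}
z_i(t+1)=F_{h_i}z_i(t)+G_{h_i}z_{i-1}(t)+g_{h_i},\qquad x_i=C_{h_i}z_i+c_{h_i},
\end{equation}
where $h_i=(a_i,b_i)$ and $z_i\in\F^d$. We require one rule, independent of $i$ and $m$, to solve all uniquely solvable equations for all $m\ge n$. Over the reals, Kaczmarz's method does this with $d=n$: each agent projects its predecessor's estimate orthogonally onto its own hyperplane.

For the equation $a^\top x=0$, write $F_a,G_a$ for the coefficients and put
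\[
T_a=w(I-wF_a)^{-1}G_a\in\K^{d\times d}.
\]
For a list of rows $W=(a_1,\dots,a_l)$, put $T_W=T_{a_l}\cdots T_{a_1}$. We first show that $T_W$ is nilpotent whenever $W$ spans $\F^n$. Let
\[
P(w,\zeta)=\det(I-\zeta T_W)\prod_{i=1}^l\det(I-wF_{a_i}).
\]
This is $\det(I-wF)$ for the ring holding $W$ with one link multiplied by $\zeta$. So it is a polynomial, of degree at most $ld$ in $w$, with $P(0,\zeta)=1$. For $j$ prime to $p$, the ring holding $j$ copies of $W$ has
\[
\det(I-wF)=\prod_{\zeta^j=1}P(w,\zeta).
\]
By (\ref{eq:char}), each factor is a power of $1-w$. Thus $P(w,\zeta)$ takes finitely many values as $\zeta$ runs over the infinitely many roots of unity in the algebraic closure of $\F$. It is therefore independent of $\zeta$. So $\det(I-\zeta T_W)=1$, and $T_W$ is nilpotent.

Let $\mathcal A$ be the $\K$-algebra generated by $I$ and the $T_a$. The matrices $T_W$ with $W$ spanning form a semigroup, and their linear span is a two-sided ideal $\mathcal J$ of $\mathcal A$. Levitzki's theorem says that a semigroup of nilpotent matrices over a field can be simultaneously made strictly triangular \cite{RR}. Hence $\mathcal J^d=0$, and $\mathcal JV=0$ for every composition factor $V$ of the $\mathcal A$-module $\K^d$.

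If $T_aV\ne0$, the ideal $\mathcal A_a$ generated by $T_a$ satisfies $\mathcal A_aV=V$, since $V$ is simple. If this held for all members of a basis $a_1,\dots,a_n$, we would have
\[
V=\mathcal A_{a_1}\cdots\mathcal A_{a_n}V\subseteq\mathcal JV=0.
\]
So each of the at most $d$ factors has a linear hyperplane of $\F^n$ containing every $a$ that acts on it by a nonzero map.

There are $\nu=(q^n-1)/(q-1)$ linear hyperplanes. Suppose $d<\nu$, and let $W$ be a basis of one that differs from all those just chosen. For each factor, some member of $W$ acts as zero. Hence $T_W^d=0$. Form a ring in which one agent holds $a^\top x=\beta$, with $a$ outside the span of $W$, and the following agents hold $d+1$ copies of $W$ with zero right sides. From the zero initial state, the generating functions $\hat z_i=\sum_tz_i(t)w^t$ of those following agents satisfy
\[
\hat z_i=T_{a_i}\hat z_{i-1}+(\text{a term depending only on }a_i).
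\]
The trajectory of the last agent is therefore independent of $\beta$. The unique solution does depend on $\beta$, a contradiction. So $d\ge\nu$.

Exponential storage also suffices. Let $\mathcal M_i$ be the hyperplane $a_i^\top x=b_i$. Each agent keeps a register in $\F^n$ for each of the $q^{n-1}\nu$ affine lines $\ell$. If $\ell\subseteq\mathcal M_i$, the register copies that of the predecessor. Otherwise it is set to the point $\ell\cap\mathcal M_i$, or to $0$ if there is no such point. The estimate is the sum of all registers. No line lies in every $\mathcal M_i$, so all registers settle within $m$ steps.

To compute the sum at agent $i$, put $U_0=\F^n$ and $U_j=\mathcal M_i\cap\dots\cap\mathcal M_{i-j+1}$. Each line lies in $U_{j-1}$ but not in $U_j$ for exactly one $j$. Its register settles at the point $\ell\cap U_j$, or at $0$ if there is none. If $U_j\ne U_{j-1}$ and $\dim U_j=r$, each point of $U_j$ lies on exactly $q^r$ such lines. Their total contribution is $q^r\sum_{x\in U_j}x$. This is zero for $r>0$, and is the solution for $r=0$. We conclude as follows.

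\begin{thm}\label{thm:ring}
Let $n\ge2$. The least dimension $d$ of a single rule (\ref{eq:ring}) that solves all uniquely solvable equations on directed rings of all lengths $m\ge n$ satisfies
\[
\frac{q^n-1}{q-1}\le d\le nq^{n-1}\,\frac{q^n-1}{q-1}.
\]
\end{thm}

\section{Conclusions}

Linear decentralized algorithms can solve equations over a finite field. Under the requirements studied here, however, they cannot keep the storage of the real algorithms. Several questions remain.

The lower bound in Theorem \ref{thm:cut}(i) and the upper bound in Theorem \ref{thm:upper} differ by a polynomial factor in $m,n$ and in their dependence on $p$. For square nonsingular equations we have only Theorem \ref{thm:cut}(ii), which says nothing over $\F_2$. We do not know whether storage $O(n)$ is possible in that case.

The length $m_0$ in Theorem \ref{thm:tall} comes from Ramsey's theorem and is far beyond the length of any practical code. It would be useful to prove the same bound for polynomial length. On arbitrarily long paths, the least storage under the hypotheses of that theorem lies between order $n^2\log q$ and $3q^n+n$. The exponential bound of Theorem \ref{thm:ring} uses both identical agents and one-way links, and we have not extended it to this setting.

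Finally, our lower bounds concern deterministic algorithms that are affine in the state and succeed on every equation of the stated class. They do not cover nonlinear updates, or random coefficients with a small probability of failure. Those are the natural places to look for a decentralized decoder with little memory.

\begin{thebibliography}{99}
\bibitem{AMMH} B. D. O. Anderson, S. Mou, A. S. Morse and U. Helmke, Decentralized gradient algorithm for solution of a linear equation, arXiv:1509.04538, 2015.
\bibitem{Berk} S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984), 147--150.
\bibitem{BDHM} G. Buntrock, C. Damm, U. Hertrampf and C. Meinel, Structure and importance of logspace-MOD class, \emph{Math. Systems Theory} 25 (1992), 223--237.
\bibitem{CS} J. I. Chu and G. Schnitger, Communication complexity of matrix computation over finite fields, \emph{Math. Systems Theory} 28 (1995), 215--228.
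\bibitem{DKMW} C. Damm, M. Krause, C. Meinel and S. Waack, On relations between counting communication complexity classes, \emph{J. Comput. System Sci.} 69 (2004), 259--280.
\bibitem{DGL} G. M. D\'iaz-Toca, L. Gonz\'alez-Vega and H. Lombardi, Generalizing Cramer's rule: solving uniformly linear systems of equations, \emph{SIAM J. Matrix Anal. Appl.} 27 (2005), 621--637.
\bibitem{HLA} K. Hengster-Movri\'c, \v S. Lehk\'y and F. Adib Yaghmaie, Consensus and synchronization of multi-agent systems over finite fields -- graph topologies, arXiv:2604.14205, 2026.
\bibitem{LYSA} J. Lei, P. Yi, G. Shi and B. D. O. Anderson, Data rates for network linear equations, arXiv:1808.03203, 2018.
\bibitem{LS} L. Lov\'asz and M. Saks, Communication complexity and combinatorial lattice theory, \emph{J. Comput. System Sci.} 47 (1993), 322--349.
\bibitem{MV} M. Mahajan and V. Vinay, Determinant: combinatorics, algorithms, and complexity, \emph{Chicago J. Theoret. Comput. Sci.} (1997), Article 5.
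\bibitem{MLM} S. Mou, J. Liu and A. S. Morse, A distributed algorithm for solving a linear algebraic equation, \emph{IEEE Trans. Automat. Control} 60 (2015), 2863--2878.
\bibitem{Mul} K. Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, \emph{Combinatorica} 7 (1987), 101--104.
\bibitem{Nisan} N. Nisan, Lower bounds for non-commutative computation, \emph{Proc. 23rd ACM STOC} (1991), 410--418.
\bibitem{PBB} F. Pasqualetti, D. Borra and F. Bullo, Consensus networks over finite fields, \emph{Automatica} 50 (2014), 349--358.
\bibitem{RR} H. Radjavi and P. Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.
\bibitem{Raz} R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, \emph{Proc. 57th IEEE FOCS} (2016), 266--275.
\bibitem{SAH} G. Shi, B. D. O. Anderson and U. Helmke, Network flows that solve linear equations, \emph{IEEE Trans. Automat. Control} 62 (2017), 2659--2674.
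\bibitem{Sipser} M. Sipser, Lower bounds on the size of sweeping automata, \emph{J. Comput. System Sci.} 21 (1980), 195--202.
\bibitem{VWW} S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, arXiv:1906.05832, 2019.
\bibitem{Win} S. Win, On a connection between the existence of $k$-trees and the toughness of a graph, \emph{Graphs Combin.} 5 (1989), 201--205.
\bibitem{XH} X. Xu and Y. Hong, Leader-following consensus of multi-agent systems over finite fields, arXiv:1405.1906, 2014.
\end{thebibliography}

\end{document}
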